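# A Counting Proof of the Uniform Convergence of Resampled Ranks

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Resampling and ranking methods test a parameter of a generative model by ranking a statistic of the observed sample among statistics of simulated samples [1][2]. Novák [3] studied this rank as the number of simulations grows. The main uniform convergence theorem of that work [3, Theorem IV.14] states that the normalized rank converges uniformly over all seeds, at a speed that does not depend on the parameter. It assumes that the reference variables belong to a class of finite pseudo-dimension. Its proof passes through the VC and $V_\gamma$ dimensions to the characterization of uniform Glivenko–Cantelli classes [4]. Our first goal is to show that no dimension assumption is needed. The seed only selects a real threshold, so it suffices to control all thresholds at once. This comparison already appears, for a single reference variable, in [3, Proposition IV.4].

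One could then finish by quoting the Dvoretzky–Kiefer–Wolfowitz–Massart inequality [5][6], but that would leave the difficulty inside the citation. Reeve [7] proved this inequality with a martingale and a minimax lemma, and Le Boudec [8] gave a simpler proof. The most elementary earlier route we know is the textbook Glivenko–Cantelli argument [9, Theorem 20.6], applied after a quantile transformation. It needs a law of large numbers or a tail bound at a fixed threshold, a grid of thresholds, a union over the grid, and an interpolation between grid points. Our second goal is to replace these four steps with the computation of one expectation. The resulting proof is self-contained and uses no limit theorem or concentration inequality.

To do this, we count $k$-element subsets of the sample and weight each one according to its maximum. For a fixed threshold, counting subsets is a known way to prove Chernoff bounds, see Schmidt, Siegel and Srinivasan [10] and Linial and Luria [11]. The closest earlier result is Sarkar's inequality for multiple testing [12, Lemma 2.1], which bounds crossing probabilities of order statistics through the maxima of $k$-element subsets. Our lemma rests on the same principle. What we add is a weight for which both the count and the expectation are immediate, and its use in proving uniform convergence.

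## II. The Ranking Framework

### A. Reference Variables

We work in the setting of [3]. Let $\Theta$ be the parameter space, $\mathcal Q$ the seed space and $S^{(0)}$ the original sample. For $\theta\in\Theta$ and $\xi\in\mathcal Q$, the *reference variable* of the original sample is a real number

$$Z^{(0)}_{\theta,\xi}=T(S^{(0)},\theta,\xi). \tag{II.1}$$

Applying $T$ to samples simulated at $\theta$, each with its own random seed, gives the *alternative reference variables* $Z^{(1)}_\theta,Z^{(2)}_\theta,\dots$ For each $\theta$ they form an i.i.d. sequence, independent of the original sample and its seed. As in [3], their distribution function is defined with a strict inequality:

$$F_\theta(z)=\mathbb P\big(Z^{(1)}_\theta<z\big). \tag{II.2}$$

Thus $F_\theta$ is left-continuous. It may have jumps.

### B. Normalized Rank

**Definition II.1.** *[3, equation IV.1] The normalized rank of $z\in\mathbb R$ is*

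$$\mathcal R^{(m)}_\theta(z)=\frac{1+\#\{1\le i<m: Z^{(i)}_\theta<z\}}{m}, \tag{II.3}$$

*and that of the original sample is $\mathcal R^{(m)}_{\theta,\xi}=\mathcal R^{(m)}_\theta\big(Z^{(0)}_{\theta,\xi}\big)$.*

*Remark.* As in [3, Theorem IV.14] and its proof, $\xi$ is the seed of the original reference variable only. The alternative reference variables remain random.

## III. Asymptotic Behavior

### A. Counting Subsets

We begin with uniform variables. If too many of them lie below some threshold, then too many subsets have a small maximum. A single weighted average detects this, wherever the threshold is.

**Lemma III.1.** *Let $U_1,\dots,U_{m-1}$ be independent and uniform on $(0,1)$. Let $0<\delta<1$, and let $k$ be an integer with $1\le k\le\delta m$. The probability that*

$$1+\#\{i:U_i\le t\}\ge m(t+2\delta)\quad\text{for some }t\in[0,1] \tag{III.1}$$

*is at most $\delta^{-1}(1+\delta)^{-k}$.*

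*Proof.* Give each $k$-element subset $J\subseteq\{1,\dots,m-1\}$ the weight $(\delta+\max_{i\in J}U_i)^{-k-1}$, and let $W$ be the average of these weights. The maximum of $k$ independent uniform variables has distribution function $u^k$, so

$$\mathbb E W=\int_0^1\frac{k u^{k-1}}{(u+\delta)^{k+1}}\,du=\frac1\delta\left[\Big(\frac{u}{u+\delta}\Big)^{k}\right]_0^1=\frac{1}{\delta(1+\delta)^k}. \tag{III.2}$$

Suppose that (III.1) holds at $t$, and put $N=\#\{i:U_i\le t\}$. Since $k\le\delta m$, we have $0<t+\delta\le (N+1-k)/m\le1$. The proportion of subsets whose maximum is at most $t$ is therefore

$$\prod_{j=0}^{k-1}\frac{N-j}{m-1-j}\ge\Big(\frac{N+1-k}{m}\Big)^k\ge(t+\delta)^k. \tag{III.3}$$

Each of these subsets has weight at least $(t+\delta)^{-k-1}$, so $W\ge 1/(t+\delta)\ge1$. As $W$ is always nonnegative, the probability of (III.1) is at most $\mathbb EW$. □

### B. Uniform Convergence

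The standard quantile transformation carries the lemma over to arbitrary reference variables.

**Theorem III.2.** *For every $\theta\in\Theta$, $0<\delta<1$ and integer $l\ge1/\delta$,*

$$\mathbb P\Big(\sup_{m\ge l}\,\sup_{z\in\mathbb R}\big|\mathcal R^{(m)}_\theta(z)-F_\theta(z)\big|>2\delta\Big)\le\frac2\delta\sum_{m\ge l}(1+\delta)^{-\lfloor\delta m\rfloor}. \tag{III.4}$$

*Consequently, for every original sample $S^{(0)}$ and every $\varepsilon>0$,*

$$\lim_{l\to\infty}\,\sup_{\theta\in\Theta}\,\mathbb P\Big(\sup_{m\ge l}\,\sup_{\xi\in\mathcal Q}\big|\mathcal R^{(m)}_{\theta,\xi}-F_\theta\big(Z^{(0)}_{\theta,\xi}\big)\big|\ge\varepsilon\ \Big|\ S^{(0)}\Big)=0. \tag{III.5}$$

*Proof.* Fix $\theta$ and write $F=F_\theta$. For $0<u<1$, the set $\{z:F(z)\le u\}$ is a half-line $(-\infty,q(u)]$, closed by left-continuity. Hence $q(u)<z$ if and only if $u<F(z)$. If $U_1,U_2,\dots$ are independent and uniform on $(0,1)$, then the $q(U_i)$ are i.i.d. with distribution function $F$. To prove (III.4) we may therefore take $Z^{(i)}_\theta=q(U_i)$, which gives

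$$\begin{aligned}
m\,\mathcal R^{(m)}_\theta(z)&=1+\#\{i<m:U_i<F(z)\},\\
m\big(1-\mathcal R^{(m)}_\theta(z)\big)&=\#\{i<m:1-U_i\le1-F(z)\}.
\end{aligned} \tag{III.6}$$

If $\mathcal R^{(m)}_\theta(z)>F(z)+2\delta$ for some $z$, the first line shows that the $U_i$ satisfy (III.1) with $t=F(z)$. If $\mathcal R^{(m)}_\theta(z)<F(z)-2\delta$ for some $z$, the second line shows that the uniform variables $1-U_i$ satisfy (III.1) with $t=1-F(z)$. Applying Lemma III.1 to both cases with $k=\lfloor\delta m\rfloor$ and summing over $m\ge l$ proves (III.4).

Now choose $\delta\in(0,1)$ with $2\delta<\varepsilon$. Each $Z^{(0)}_{\theta,\xi}$ is a real number, so the event in (III.5) is contained in the event in (III.4), which is independent of $S^{(0)}$. The bound in (III.4) does not depend on $\theta$, and it tends to zero as $l\to\infty$ because its terms decay geometrically. □

Equation (III.5) is the conclusion of [3, Theorem IV.14]. There the functions $\theta\mapsto Z^{(0)}_{\theta,\xi}$, $\xi\in\mathcal Q$, are also assumed to lie in a class of finite pseudo-dimension. We have therefore proved that theorem in full, without this assumption and with an exponential rate.

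*Remark.* By left-continuity, the supremum over $z$ in (III.4) may be restricted to the rationals, so it is measurable. The other events are bounded by inclusion in that event. Their bounds thus hold for outer probability, and no measurability condition in $\xi$ is needed.

The original sample also enters only through the threshold, so it may vary together with the seed.

**Corollary III.3.** *For every $\varepsilon>0$,*

$$\lim_{l\to\infty}\,\sup_{\theta\in\Theta}\,\mathbb P\Big(\sup_{m\ge l}\,\sup_{S^{(0)},\,\xi}\big|\mathcal R^{(m)}_{\theta,\xi}-F_\theta\big(Z^{(0)}_{\theta,\xi}\big)\big|\ge\varepsilon\Big)=0. \tag{III.7}$$

*Proof.* For $2\delta<\varepsilon$, this event is also contained in the event in (III.4). □

This contains the other uniform convergence results of [3], namely Proposition IV.19, Theorem IV.20 and Proposition IV.21. Their restrictions to exponential families, finite pseudo-dimension and finite-dimensional kernel spaces can all be dropped.

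*Remark.* The supremum over $\theta$ stands outside the probability, as it does in [3]. It cannot be moved inside, even under the dimension assumption. Let $\Theta=\mathbb N$, let each sample be one uniform number from $(0,1)$, shared by all parameters, and let $T(s,\theta,\xi)$ be the $\theta$-th binary digit of $s$. For fixed $S^{(0)}$ there is only one reference function, so the pseudo-dimension is zero. Almost surely, for every $m$ there is a position $\theta$ at which the original sample has digit $1$ and all $m-1$ alternatives have digit $0$. There the normalized rank is $1$, whereas $F_\theta(1)=1/2$.

## IV. Conclusion

The weight in Lemma III.1 was chosen to keep the proof short, and the resulting constants are not optimal. For a small deviation $\varepsilon=2\delta$, our exponent is about $m\varepsilon^2/4$, compared with the sharp $2m\varepsilon^2$ of [6]. The theorem of [3] asserts no rate, so this costs none of its strength.

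We proved the uniform convergence of the normalized rank from a quantile transformation, a count of subsets, one integral and a geometric series. The proof applies to every real-valued reference variable, allows ties, and covers all seeds and original samples at once.
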